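\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\Xs}{X_\star}
\newcommand{\ys}{y_\star}
\newcommand{\rs}{r_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\nM}[1]{\|#1\|_M}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Global Linear Convergence of a Low-Rank Single-Loop Augmented Lagrangian Method for Primal Simple Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semidefinite program (SDP) is primal simple if it has a strictly complementary optimal pair and a unique primal solution. Ding, Lu and Yang showed that the augmented Lagrangian subproblems of such an SDP are low-rank and well conditioned near a strictly complementary multiplier, and that both properties can fail elsewhere. We show that a single-loop method needs no such localization. It takes one projected gradient step, truncated to rank $r$, per multiplier update. If $r$ exceeds the solution rank, the primal step size exceeds an explicit threshold, and the penalty obeys the usual step restriction, the method converges linearly from every starting point on every primal simple SDP. The rate may depend on the starting point, and the threshold is sharp. The limiting multiplier need not be strictly complementary, so the usual error bound may fail. The proof replaces it by an approximate conservation law. Without truncation, it follows that the primal--dual hybrid gradient method (PDHG) and the alternating direction method of multipliers (ADMM) converge linearly on every primal simple SDP. Uniqueness cannot be dropped: we give a $4\times4$ SDP with a strictly complementary pair on which ADMM converges at the rate $\Theta(1/t)$.
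\end{abstract}

\section{Introduction}
Many large semidefinite programs have a solution whose rank $\rs$ is far smaller than the side dimension $n$. With $m$ constraints, a primal--dual solution then fits in $O(m+n\rs)$ numbers. One would like an algorithm that works in this much memory, starts anywhere, and converges linearly.

A common approach combines the augmented Lagrangian method (ALM) with the Burer--Monteiro factorization $X=FF^\top$ \cite{BM}. Ding, Lu and Yang \cite{DLY} studied its subproblems under \emph{primal simplicity} \cite{DU}: a strictly complementary optimal pair exists, and the primal solution is unique. If the multiplier is close to a strictly complementary one, they prove that the subproblem has a solution of rank $\rs$ and grows quadratically. Gradient descent on the factor then converges linearly from a nearby point.

\medskip\noindent\textbf{Challenges: global low-rankness and degenerate multipliers.}
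The examples in \cite{DLY} identify two obstacles to a global theory. First, at other multipliers the subproblem solution can have rank of order $\sqrt m$, and the factorized subproblem can have spurious local minimizers of rank up to $n-1$, even when $\rs=1$.
\begin{center}\textit{Can a method that never leaves rank $\rs+1$ converge from every starting point?}\end{center}
Second, quadratic growth can fail at an optimal multiplier that is not strictly complementary, and primal--dual methods can converge to such multipliers. The same difficulty limits the known linear convergence results for PDHG and ADMM \cite{KJY,Jiang,DY}.
\begin{center}\textit{Does linear convergence survive when the limit is not strictly complementary?}\end{center}

\noindent\textbf{Our contribution.}
We answer both questions for the linearized ALM with rank-$r$ projections, \eqref{eq:alg} below. It has a primal step size $\tau$ and a penalty $\rho$, with $\tau\rho\nop{\A}^2\le1$ for the constraint map $\A$. Each iteration computes $r$ leading eigenpairs, possibly with small relative errors. In this summary the SDP is primal simple with solution $\Xs$, and $\lambda$ is the smallest positive eigenvalue of a strictly complementary dual slack.
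\begin{itemize}
\item \textbf{Global convergence at the solution rank.} If $r\ge\rs$ and $\tau\lambda r>\rs\nop{\Xs}$, the primal iterates converge to $\Xs$ from every starting point (Theorem \ref{thm:global}). The threshold on $\tau$ is sharp (Proposition \ref{prop:threshold}).
\item \textbf{Linear convergence without selecting a multiplier.} If in addition $r>\rs$, the primal and dual iterates converge linearly, whatever the limiting multiplier is (Theorem \ref{thm:linear}). This is our main result. It also covers untruncated PDHG and ADMM, with no threshold on $\tau$ (Corollary \ref{cor:admm}).
\item \textbf{Necessity of a uniqueness assumption.} If neither the primal nor the dual solution is unique, ADMM can converge at the rate $\Theta(1/t)$ although a strictly complementary pair exists (Proposition \ref{prop:slow}).
\item \textbf{Rank adaptation.} A restart rule removes the need to know $\rs$ or $\lambda$. It keeps the rank at most the larger of $\rs+1$ and the logarithm of a condition number (Theorem \ref{thm:adaptive}).
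\end{itemize}
The rate in Theorem \ref{thm:linear} is not explicit and may depend on the starting point. We count iterations and do not analyze the cost of the eigensolver.

\medskip\noindent\textbf{Paper organization.}
Section \ref{sec:prelim} defines the method and derives its basic identity. Sections \ref{sec:global} and \ref{sec:linear} treat global and linear convergence, and each ends with an example testing its assumptions. Section \ref{sec:adaptive} gives the adaptive variant, and Section \ref{sec:conclusion} concludes.

\subsection{Related work}
\textbf{Burer--Monteiro methods.} General landscape guarantees need factor rank of order $\sqrt m$ \cite{BVB,WW}. Globally convergent augmented Lagrangian variants let the rank grow or impose rank conditions of this kind \cite{MSC,LLGY}. Ding \cite{Ding} characterizes local growth of overparameterized factorizations using a maximum-rank dual slack.

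\medskip\noindent\textbf{Storage-efficient convex methods.} The methods of \cite{Sketchy,DYCTU,WK} use optimal storage and have sublinear overall guarantees. The spectral bundle method eventually converges linearly under strict complementarity if the bundle size is at least the \emph{largest} nullity of an optimal dual slack \cite{DG}. Our rank requirement involves the \emph{smallest} such nullity. Truncating the projection in a primal--dual method is not new. ProxSDP \cite{Prox} does so while increasing the rank, and Garber and Kaplan \cite{GK} show that truncation is exact near a strictly complementary pair. See also \cite{PW,LHXGY}. In our analysis the truncation need not be exact. Our estimate of its error is in the spirit of analyses of hard thresholding \cite{JTK,LB} and of landscape bounds in terms of the spectrum of a dual certificate \cite{REW}.

\medskip\noindent\textbf{Linear convergence of primal--dual methods.} For ALM with accurately solved subproblems, the existence of a strictly complementary pair gives linear convergence of the multipliers \cite{Roc,CST}. For ADMM and PDHG, the results of \cite{KJY,Jiang} require strict complementarity \emph{at the limit}, or primal and dual nondegeneracy. Kang and Yang \cite{KY} describe the second-order drift of ADMM near general optimal pairs. This drift is what we must control in Section \ref{sec:linear}. Ding and Yang \cite{DY} design a triangular log-det variant of PDHG that selects a strictly complementary solution whenever one exists, and converges linearly. Their result does not need uniqueness. Ours shows that under primal uniqueness no selection mechanism is needed and rank $\rs+1$ suffices.

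\section{Preliminaries: Basic setup, primal simplicity, and a one-step identity}\label{sec:prelim}

\subsection{Basic setup and notation}
We consider
\begin{equation}\label{eq:P}\tag{P}
\min_{X\in\mathbb S^n}\ \ip CX\quad\text{s.t.}\quad \A X=b,\quad X\succeq0,
\end{equation}
where $\A:\mathbb S^n\to\R^m$ is linear and nonzero. The dual slack is $Z(y)=C-\A^*y$. We call $(X,y)$ an \emph{optimal pair} if $X$ is feasible, $Z(y)\succeq0$ and $Z(y)X=0$. The augmented Lagrangian is
\[
\mathcal L_\rho(X,y)=\ip CX+\ip y{b-\A X}+\tfrac\rho2\nm{\A X-b}^2 .
\]
Unmarked norms are Euclidean or Frobenius, and eigenvalues $\lambda_i(\cdot)$ are in decreasing order.

For $1\le r\le n$, let $\Pi_r(W)$ be obtained from $W$ by keeping the positive parts of its $r$ largest eigenvalues and setting the others to zero. Ties are broken arbitrarily. From any $X_0\in\mathbb S^n$ and $y_0\in\R^m$, the method iterates
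\begin{equation}\label{eq:alg}\tag{LR-ALM}
\begin{aligned}
W_t&=X_{t-1}-\tau\nabla_X\mathcal L_\rho(X_{t-1},y_{t-1})+\Xi_t,\\
X_t&=\Pi_r(W_t),\\
y_t&=y_{t-1}+\rho(b-\A X_t).
\end{aligned}
\end{equation}
The symmetric matrix $\Xi_t$ is the backward error of the eigensolver. The exact method has $\Xi_t=0$. It stores only $y_t$ and an $n\times r$ factor of $X_t$, and it accesses $W_t$ through matrix--vector products.

Throughout, $\tau,\rho>0$ and $\tau\rho\nop\A^2\le1$. Hence $N=\tau^{-1}I-\rho\A^*\A$ is positive semidefinite. For $z=(X,y)$, define a seminorm and the step length by
\[
\nM z^2=\ip X{NX}+\rho^{-1}\nm y^2,\qquad \varepsilon_t=\nM{z_t-z_{t-1}} .
\]
We always assume the relative error criterion
\[
\nm{\Xi_t}\le\sqrt\tau\,\theta_t\varepsilon_t,\qquad 0\le\theta_t\le\tfrac18,\qquad \textstyle\sum_t\theta_t^2<\infty,
\]
and write $\Theta=\prod_t(1-4\theta_t^2)^{-1}$. Two further quantities are
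\[
S_t=(X_t-W_t)/\tau,\qquad d_t=\max\{\lambda_{r+1}(W_t),0\},
\]
with $d_t=0$ when $r=n$. Thus $d_t$ is the largest eigenvalue lost to truncation.

\paragraph{Special cases}
Let $\Xi_t=0$ and $r=n$. In the variable $u_t=y_t+\rho(b-\A X_t)$, the method is PDHG \cite{CP}:
\[
X_t=\Pi_n\big(X_{t-1}-\tau Z(u_{t-1})\big),\qquad u_t=u_{t-1}+\rho\big(b-\A(2X_t-X_{t-1})\big).
\]
Suppose also that $\A\A^*=I$ and $\tau\rho=1$. Let $L=\ker\A$, let $P_L$ be the orthogonal projector onto $L$, and let $\A X^\circ=b$. Eliminating $y_t$ gives
\begin{equation}\label{eq:DR}
W_{t+1}=P_L(X_t-\tau C)+P_{L^\perp}(X^\circ-\tau S_t).
\end{equation}
This is ADMM with unit step length \cite{WGY}, in Douglas--Rachford form. It does not depend on the basis chosen for the constraints. Every $W_1$ arises from some $(X_0,y_0)$.

\subsection{Primal simplicity}
Problem \eqref{eq:P} is \emph{primal simple} if it has a unique solution $\Xs$ and an optimal pair $(\Xs,\ys)$ with $\rank\Xs+\rank Z(\ys)=n$. In this case we set $\rs=\rank\Xs$ and use an orthonormal basis in which
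\[
\Xs=\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix},\qquad \Lambda\succ0 .
\]
Subscripts $11$, $21$ and $22$ refer to these blocks. The dual optimal set is
\[
\mathcal Y=\{y:\ Z(y)\Xs=0,\ Z(y)_{22}\succeq0\},
\]
and $Z(\ys)_{22}\succ0$. We use the following form of quadratic growth; compare \cite{DLY}.

\begin{lem}\label{lem:qg}
If \eqref{eq:P} is primal simple, then $\nm{X-\Xs}^2=O(\tr X_{22}+\nm{\A X-b}^2)$ on bounded sets of $X\succeq0$.
\end{lem}
\begin{proof}
We have $\nm{X_{21}}^2\le\tr X_{11}\tr X_{22}$ and $\nm{X_{22}}\le\tr X_{22}$. The map $\A$ is injective on matrices supported in the $11$ block, since otherwise $\Xs$ could be moved within the optimal set. Hence $\nm{X_{11}-\Lambda}=O(\nm{\A X-b}+\nm{X_{21}}+\nm{X_{22}})$.
\end{proof}

\subsection{A one-step identity}
Let $P_t$ be the orthogonal projector onto the range of $X_t$. By the definition of $\Pi_r$,
\begin{equation}\label{eq:comp}
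S_tX_t=0,\qquad S_t\succeq-\frac{d_t}\tau(I-P_t),\qquad d_t\le\lambda_r(X_t).
\end{equation}
Substituting the multiplier update into $W_t$ gives
\begin{equation}\label{eq:res}
S_t=Z(y_t)+N(X_t-X_{t-1})-\Xi_t/\tau,\qquad \A X_t-b=(y_{t-1}-y_t)/\rho .
\end{equation}
In particular, $S_t-Z(y_t)$ and $\A X_t-b$ are $O(\varepsilon_t)$. The next lemma is the usual proximal point identity for such methods \cite{HY}, stated without any sign conditions.

\begin{lem}\label{lem:step}
Let $z'=(X',y')$ satisfy $\A X'=b$ and $\ip{Z(y')}{X'}=0$, and put
\[
G_t(z')=\ip{Z(y')}{X_t}+\ip{S_t}{X'} .
\]
Then for $t\ge1$,
\begin{gather}
\nm{X_t-X'}^2\le\tau\big(\nM{z_t-z'}^2+\varepsilon_t^2\big),\label{eq:norm}\\
\nM{z_{t-1}-z'}^2-\nM{z_t-z'}^2=\varepsilon_t^2+2G_t(z')-\tfrac2\tau\ip{\Xi_t}{X_t-X'},\label{eq:id}\\
(1-4\theta_t^2)\nM{z_t-z'}^2+\tfrac12\varepsilon_t^2+2G_t(z')\le\nM{z_{t-1}-z'}^2.\label{eq:fejer}
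\end{gather}
\end{lem}
\begin{proof}
Inequality \eqref{eq:norm} follows from $I=\tau N+\tau\rho\A^*\A$ and $\rho\nm{\A X_t-b}^2\le\varepsilon_t^2$.

The left side of \eqref{eq:id} equals $\varepsilon_t^2+2\ip{z_{t-1}-z_t}{z_t-z'}_M$. By \eqref{eq:res}, this inner product is
\[
\ip{Z(y_t)-S_t-\Xi_t/\tau}{X_t-X'}+\ip{\A(X_t-X')}{y_t-y'}=\ip{Z(y')-S_t-\Xi_t/\tau}{X_t-X'} .
\]
Now use $\ip{S_t}{X_t}=\ip{Z(y')}{X'}=0$ to obtain \eqref{eq:id}.

By \eqref{eq:norm}, the last term of \eqref{eq:id} has absolute value at most
\[
2\theta_t\varepsilon_t(\nM{z_t-z'}+\varepsilon_t)\le\tfrac12\varepsilon_t^2+4\theta_t^2\nM{z_t-z'}^2 .
\]
This gives \eqref{eq:fejer}.
\end{proof}

\section{Global convergence at the solution rank}\label{sec:global}
The result of this section needs neither uniqueness nor strict complementarity.

\begin{thm}\label{thm:global}
Let $\bar z=(\bar X,\bar y)$ be an optimal pair and $k=\dim\ker Z(\bar y)$. Suppose that one of the following holds:
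\begin{itemize}
\item $r=n$, in which case set $q=0$;
\item $k\le r<n$ and $q:=\dfrac{k\nop{\bar X}}{\tau\lambda r}<1$, where $\lambda$ is the smallest positive eigenvalue of $Z(\bar y)$.
\end{itemize}
Then the following hold for every starting point.

(1) For all $T$,
\begin{equation}\label{eq:sum}
\nM{z_T-\bar z}^2+\sum_{t=1}^T\Big(\tfrac12\varepsilon_t^2+2(1-q)\ip{Z(\bar y)}{X_t}\Big)\le\Theta\nM{z_0-\bar z}^2 .
\end{equation}
The iterates are bounded, and every cluster point of $(X_t)$ solves \eqref{eq:P}.

(2) If $r>k$ or $r=n$, then $\sum_td_t<\infty$ and $z_t$ converges to an optimal pair.
\end{thm}

\begin{rem}[Primal simple problems]
Taking $\bar y=\ys$ gives $k=\rs$, so $X_t\to\Xs$ already for $r=\rs$. The multiplier $\ys$ appears only in the analysis. The iterates need not come near it.
\end{rem}

\subsection{Proof of Theorem \ref{thm:global}}
Truncation can make $S_t$ indefinite, and then $\ip{S_t}{\bar X}$ can be negative. The first lemma shows that the other term in $G_t(\bar z)$ pays for this.

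\begin{lem}\label{lem:trunc}
Under the assumptions of Theorem \ref{thm:global}, $\ip{S_t}{\bar X}\ge-q\ip{Z(\bar y)}{X_t}$.
\end{lem}
\begin{proof}
If $d_t=0$, then $S_t\succeq0$ and the claim is clear. Otherwise $X_t$ has rank $r$ and $X_t\succeq d_tP_t$. Let $P$ be the orthogonal projector onto $\ker Z(\bar y)$, and let $s=\ip{P_t}P\in[0,k]$. Since $\bar X\preceq\nop{\bar X}P$ and $Z(\bar y)\succeq\lambda(I-P)$,
\[
\ip{S_t}{\bar X}\ge-\frac{d_t}\tau\nop{\bar X}\,(k-s),\qquad \ip{Z(\bar y)}{X_t}\ge\lambda d_t\,(r-s).
\]
Finally, $k\le r$ gives $k-s\le\frac kr(r-s)$.
\end{proof}

\begin{lem}\label{lem:summable}
Suppose that an optimal pair exists and $\sum_td_t<\infty$. Then $z_t$ converges to an optimal pair, $\sum_t\varepsilon_t^2<\infty$, and $\sum_t\ip{Z(y')}{X_t}<\infty$ for every optimal pair $(X',y')$.
\end{lem}
\begin{proof}
For an optimal pair $z'$, \eqref{eq:comp} gives $\ip{S_t}{X'}\ge-d_t\tr X'/\tau$. The errors in \eqref{eq:fejer} are therefore summable. It follows that $\nM{z_t-z'}$ converges and that both series are finite.

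By \eqref{eq:norm} the iterates are bounded. By \eqref{eq:comp} and \eqref{eq:res}, any cluster point $z_\infty$ is an optimal pair. Thus $\nM{z_t-z_\infty}$ converges, and its limit must be zero. Another use of \eqref{eq:norm} gives $z_t\to z_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Lemma \ref{lem:trunc} and \eqref{eq:fejer} give
\begin{equation}\label{eq:one}
(1-4\theta_t^2)\nM{z_t-\bar z}^2+\tfrac12\varepsilon_t^2+2(1-q)\ip{Z(\bar y)}{X_t}\le\nM{z_{t-1}-\bar z}^2 .
\end{equation}
Multiply by $\prod_{s<t}(1-4\theta_s^2)$ and sum to obtain \eqref{eq:sum}. Boundedness follows from \eqref{eq:norm}. Since $\A X_t\to b$ and $\ip{Z(\bar y)}{X_t}\to0$, every cluster point of $(X_t)$ is optimal.

If $k<r<n$, the Courant--Fischer theorem gives
\begin{equation}\label{eq:CF}
d_t\le\lambda_r(X_t)\le\lambda_{k+1}(X_t)\le\ip{Z(\bar y)}{X_t}/\lambda ,
\end{equation}
which is summable. If $r=n$, then $d_t=0$. In both cases Lemma \ref{lem:summable} applies.
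\end{proof}

\subsection{Sensitivity of the assumptions in Theorem \ref{thm:global}}
\begin{prop}[Sharpness of the threshold]\label{prop:threshold}
Let $1\le k\le r$ and $\lambda>0$. There is a primal simple SDP with $\rs=k$ and $\nop\Xs=1$ that has the following properties. It has a strictly complementary slack with smallest positive eigenvalue $\lambda$. Whenever $\tau\lambda r<k$, the exact method \eqref{eq:alg} has a fixed point whose primal part is not optimal.
\end{prop}
\begin{proof}
Let $n=k+r$, $\Xs=\diag(I_k,0)$, $\hat X=\diag(0,I_r)$ and $C=\lambda\hat X$. Choose $\A$ with kernel spanned by $\hat X-\Xs$, and let $b=\A\Xs$. The feasible set is the segment from $\Xs$ to $\hat X$. So $\Xs$ is the unique solution, and $\ys=0$ is strictly complementary.

Put $S=-(\lambda r/k)\Xs$. Since $\ip{C-S}{\hat X-\Xs}=0$, we have $S=Z(\hat y)$ for some $\hat y$. Then $\hat X-\tau S=\diag((\tau\lambda r/k)I_k,\,I_r)$, whose rank-$r$ projection is $\hat X$. Hence $(\hat X,\hat y)$ is a fixed point.
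\end{proof}

\section{Linear convergence under primal simplicity}\label{sec:linear}

\begin{thm}\label{thm:linear}
Suppose that \eqref{eq:P} is primal simple, and that one of the following holds:
\begin{itemize}
\item $r=n$;
\item $\rs<r<n$ and $\tau\lambda r>\rs\nop\Xs$, where $\lambda$ is the smallest positive eigenvalue of $Z(\ys)$;
\item $\rs<r<n$ and the run satisfies $\sum_td_t<\infty$.
\end{itemize}
Then, from every starting point, \eqref{eq:alg} converges to an optimal pair $(\Xs,y_\infty)$. There are constants $K>0$ and $c\in(0,1)$, which may depend on the run, such that
\[
\nm{X_t-\Xs}+\nm{y_t-y_\infty}\le Kc^t\qquad\text{for all }t .
\]
\end{thm}

\begin{cor}\label{cor:admm}
On a primal simple SDP, PDHG with $\tau\rho\nop\A^2\le1$ and ADMM with any $\tau>0$ converge linearly from every starting point. For ADMM, the same holds if a strictly complementary pair exists and the optimal dual slack, instead of the primal solution, is unique.
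\end{cor}
\begin{proof}
The first statement is the case $r=n$. For the second, note that \eqref{eq:DR} is invariant under the exchange
\[
(W,\,X,\,\tau S,\,L,\,X^\circ,\,\tau C)\leftrightarrow(-W,\,\tau S,\,X,\,L^\perp,\,\tau C,\,X^\circ),
\]
which swaps the primal and dual problems.
\end{proof}

\begin{rem}[Degenerate limits]
The limit need not be strictly complementary. For example, take $n=1$, $C=0$, the constraint $X=0$ and $\tau=\rho=1$. Every $y_0>0$ leads to $X_\infty=Z(y_\infty)=0$.

At such limits the residual need not control the distance to the solution set. Take $n=2$, $C=0$ and the constraints $X_{11}=1$, $X_{22}=0$. The point $X=(1,s)^\top(1,s)$, $y=0$ has residual $s^2$ and distance of order $s$. The proof below shows that a linear error bound nevertheless holds \emph{along the trajectory}.
\end{rem}

\begin{rem}[Idea of the proof]
In the last example, let $\sigma=Z(y)_{22}$. Heuristically, and up to constants, the slow motion near $s=\sigma=0$ is $\dot s=-\sigma s$, $\dot\sigma=s^2$. This system conserves $s^2+\sigma^2$, so it cannot creep into the origin. Lemma \ref{lem:energy} is the general form of this conservation law. It uses the squared distance to the limit, with the degenerate primal directions given half weight.
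\end{rem}

\subsection{Proof of Theorem \ref{thm:linear}}
In all three cases $\sum_td_t<\infty$, by Theorem \ref{thm:global} or by assumption. Lemma \ref{lem:summable} gives $z_t\to z_\infty=(\Xs,y_\infty)$. Write $Z_\infty=Z(y_\infty)$ and
\[
R_t=\nM{z_t-z_\infty},\qquad a_t=R_t+\varepsilon_t,\qquad \eta_t=\varepsilon_t+R_t^2,\qquad e_t=\tr(X_t)_{22}.
\]
All estimates below are for large $t$, with constants independent of $t$. We have $a_t^2=O(\eta_t)$ and $\eta_t=O(a_t)$. By \eqref{eq:res} and \eqref{eq:norm}, the differences $X_t-\Xs$, $y_t-y_\infty$ and $S_t-Z_\infty$ are $O(a_t)$. Lemma \ref{lem:summable} with $y'=\ys$, together with the Courant--Fischer theorem, gives
\begin{equation}\label{eq:e}
\textstyle\sum_t(e_t+\varepsilon_t^2)<\infty,\qquad d_t\le e_t .
\end{equation}

\paragraph{Degenerate directions}
Define the subspace
\[
\mathcal D=\{D\in\mathbb S^n:\ \A D=0,\ D_{22}=0,\ Z_\infty D=0\}.
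\]
Let $D_t$ be the orthogonal projection of $X_t-\Xs$ onto $\mathcal D$, and let $\hat y_t$ be the projection of $y_t$ onto $\mathcal Y$. Put
\[
c_t=(\Xs+D_t,\ \hat y_t),\qquad \varphi_t=\nM{z_t-c_t}.
\]
Since $ND=D/\tau$ on $\mathcal D$, the projection onto $\mathcal D$ is also orthogonal for the form $\ip{\cdot}{N\cdot}$. Hence $c_t$ is a nearest point to $z_t$ in $(\Xs+\mathcal D)\times\mathcal Y$ for $\nM\cdot$. Moreover,
\begin{equation}\label{eq:proj}
\nm{D_t}^2\le\tau R_t^2,\qquad \nm{D_t-D_{t-1}}+\nm{\hat y_t-\hat y_{t-1}}=O(\varepsilon_t).
\end{equation}

\paragraph{Block form of complementarity}
Write $X=X_t$ and $S=S_t$. Set $B=X_{21}X_{11}^{-1}$ and $E=X_{22}-BX_{11}B^\top$. Then $B=O(\nm{X-\Xs})$, $E\succeq0$ and $\tr E\le e_t$. The equation $SX=0$ says that
\[
S_{21}=-S_{22}B,\qquad S_{11}=B^\top S_{22}B,\qquad S_{22}E=0 .
\]
Consequently, for every symmetric $Y$ with $Y_{22}=0$,
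\begin{equation}\label{eq:schur}
\ip SY=\ip{S_{22}}{BY_{11}B^\top-BY_{12}-Y_{21}B^\top}.
\end{equation}

We prove four lemmas. The first is an error bound up to degenerate directions.

\begin{lem}\label{lem:eb}
The quantities $e_t$, $d_t$, $\nm{X_t-\Xs-D_t}$, $\nm{y_t-\hat y_t}$ and $\varphi_t$ are $O(\eta_t)$.
\end{lem}
\begin{proof}
Let $\delta X=X_t-\Xs$ and $\delta y=y_t-y_\infty$. Expanding $S_tX_t=0$ and using \eqref{eq:res} gives
\begin{equation}\label{eq:lin}
Z_\infty\,\delta X-(\A^*\delta y)\Xs=O(\eta_t),\qquad \A\,\delta X=O(\varepsilon_t).
\end{equation}
The trace of the $22$ block of the first relation gives $\ip{Z_\infty}{X_t}=O(\eta_t)$. Also,
\[
\ip{Z(\ys)-Z_\infty}{X_t}=\ip{y_\infty-\ys}{\A\,\delta X}=O(\varepsilon_t).
\]
Since $Z(\ys)_{22}\succ0$, we obtain $e_t=O(\eta_t)$. Then $d_t=O(\eta_t)$ by \eqref{eq:e}.

Thus $(\delta X,\delta y)$ satisfies, up to $O(\eta_t)$, the fixed linear system
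\[
\A Y=0,\qquad Y_{22}=0,\qquad Z_\infty Y=(\A^*w)\Xs .
\]
It therefore lies within $O(\eta_t)$ of an exact solution $(Y,w)$. For such a solution, $(\A^*w)_{11}=0$ and $(\A^*w)_{21}=(Z_\infty)_{22}Y_{21}\Lambda^{-1}$. Hence
\[
0=\ip w{\A Y}=2\tr\big(\Lambda^{-1}Y_{21}^\top(Z_\infty)_{22}Y_{21}\big).
\]
As $Z_\infty\succeq0$, this forces $Z_\infty Y=0$. So $Y\in\mathcal D$ and $(\A^*w)\Xs=0$. In particular, $\nm{\delta X-D_t}=O(\eta_t)$.

Let $\tilde y=y_\infty+w$. Then $Z(\tilde y)\Xs=0$ and $\nm{y_t-\tilde y}=O(\eta_t)$. By \eqref{eq:comp} and \eqref{eq:res}, $Z(\tilde y)=S_t+O(\eta_t)\succeq-O(\eta_t)I$. Therefore $(1-s)\tilde y+s\ys\in\mathcal Y$ for some $s=O(\eta_t)$. This bounds $\nm{y_t-\hat y_t}$, and the bound on $\varphi_t$ follows.
\end{proof}

\begin{lem}\label{lem:mono}
There is a summable nonnegative sequence $(\gamma_t)$ such that
\begin{equation}\label{eq:local}
(1-\gamma_t)R_t^2+\tfrac14\varepsilon_t^2\le R_{t-1}^2 .
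\end{equation}
Moreover, $R_s\le2R_t$ for $s\ge t$, and $\sum_tR_t^2<\infty$.
\end{lem}
\begin{proof}
Let $z'=(\Xs,y')$ with $y'\in\mathcal Y$. By \eqref{eq:schur}, \eqref{eq:comp} and \eqref{eq:norm},
\[
G_t(z')\ge\ip{S_{22}}{B\Lambda B^\top}\ge-O(d_t)\big(\nM{z_t-z'}^2+\varepsilon_t^2\big),
\]
with a constant independent of $y'$. So \eqref{eq:fejer} gives
\[
(1-\gamma_t)\nM{z_t-z'}^2+\tfrac14\varepsilon_t^2\le\nM{z_{t-1}-z'}^2,\qquad \gamma_t=4\theta_t^2+O(d_t).
\]
Since $(\gamma_t)$ is summable, $\nM{z_s-z'}\le2\nM{z_t-z'}$ for all $s\ge t$ once $t$ is large. The choice $y'=y_\infty$ proves the first two claims.

Now choose $y'=\hat y_t$ and let $s\to\infty$. The triangle inequality gives $R_t\le3\nM{z_t-(\Xs,\hat y_t)}$. Lemmas \ref{lem:qg} and \ref{lem:eb} then yield $R_t^2=O(e_t+\varepsilon_t^2+R_t^4)$. The last term can be absorbed on the left, and \eqref{eq:e} completes the proof.
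\end{proof}

The next lemma shows that the steps are paid for by the decrease of $\varphi_t$, up to a fourth-order error.

\begin{lem}\label{lem:fast}
We have $\varphi_t^2+\frac14\varepsilon_t^2\le\varphi_{t-1}^2+O(R_t^4)$.
\end{lem}
\begin{proof}
We apply \eqref{eq:fejer} with $z'=c_{t-1}=(X',y')$. Write $Z'=Z(y')$. Lemma \ref{lem:step} applies because $\A X'=b$, $X'_{22}=0$, and $Z'$ is supported in the $22$ block. By Lemma \ref{lem:eb} and \eqref{eq:proj},
\[
X-X'=O(\eta_t),\qquad S-Z'=O(\eta_t),\qquad Z'-Z_\infty=O(a_t),\qquad \nM{z_t-z'}=O(\eta_t).
\]
Define
\[
U=X_{21}X_{11}^{-1/2},\qquad U'=X'_{21}(X'_{11})^{-1/2},\qquad V=B(X'_{11})^{1/2}-U'.
\]
Then $U'=O(a_t)$, while $U-U'$ and $V$ are $O(\eta_t)$. Since $D_{t-1}\in\mathcal D$, we have $(Z_\infty)_{22}U'=0$, and so $Z'_{22}U'=O(a_t^2)$.

By \eqref{eq:schur},
\[
\ip S{X'}=\ip{S_{22}}{VV^\top}-\ip{S_{22}}{U'U'^\top}.
\]
Since $Z'\succeq0$ and $X_{22}\succeq UU^\top$,
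\[
\ip{Z'}X\ge\ip{Z'_{22}}{U'U'^\top}+2\ip{Z'_{22}U'}{U-U'} .
\]
Add these two relations and use $S_{22}\succeq-O(\eta_t)I$:
\[
G_t(z')\ge\ip{S_{22}}{VV^\top}+\ip{Z'_{22}-S_{22}}{U'U'^\top}+2\ip{Z'_{22}U'}{U-U'}\ge-O(\eta_ta_t^2).
\]
Because $\varphi_t\le\nM{z_t-z'}$, inequality \eqref{eq:fejer} becomes
\[
\varphi_t^2+\tfrac12\varepsilon_t^2\le\varphi_{t-1}^2+O(\eta_ta_t^2+\theta_t^2\eta_t^2).
\]
The error term is $o(\varepsilon_t^2)+O(\varepsilon_tR_t^2+R_t^4)$. For large $t$ this is at most $\frac14\varepsilon_t^2+O(R_t^4)$.
\end{proof}

We now come to the conservation law. Define
\[
H_t=R_t^2-\frac1{2\tau}\nm{D_t}^2 .
\]
By \eqref{eq:proj}, $\frac12R_t^2\le H_t\le R_t^2$.

\begin{lem}\label{lem:energy}
We have $|H_{t-1}-H_t|=O(\varepsilon_t^2+R_t^4+\theta_t^2R_t^2)$.
\end{lem}
\begin{proof}
Write $D=D_t$. Identity \eqref{eq:id} with $z'=z_\infty$ gives
\[
R_{t-1}^2-R_t^2=\varepsilon_t^2+2\ip{Z_\infty}X+2\ip S\Xs+O(\theta_t\varepsilon_ta_t).
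\]
Since $D\in\mathcal D$, we have $\ip{Z(y_t)}D=0$. By \eqref{eq:res},
\[
\tau^{-1}\ip{D_{t-1}-D}D=\ip{N(X_{t-1}-X_t)}D=-\ip SD+O(\theta_t\varepsilon_ta_t).
\]
Expanding $\nm{D_{t-1}}^2$ around $D$ and using \eqref{eq:proj}, we obtain
\begin{equation}\label{eq:H}
H_{t-1}-H_t=2\ip{Z_\infty}X+\ip S{2\Xs+D}+O(\varepsilon_t^2+\theta_t\varepsilon_ta_t).
\end{equation}
It remains to show that both inner products are $O(\eta_t^2)$.

Put $Q=(Z_\infty)_{22}$. Since $QD_{21}=0$, Lemma \ref{lem:eb} gives
\[
QB=Q(X_{21}-D_{21})X_{11}^{-1}=O(\eta_t).
\]
Hence $S_{22}B=QB+O(a_t^2)=O(\eta_t)$. In addition,
\[
D_{21}-B\Lambda=(D_{21}-X_{21})+B(X_{11}-\Lambda)=O(\eta_t).
\]
Apply \eqref{eq:schur} with $Y=2\Xs+D$. The terms in $B\Lambda B^\top$ cancel, leaving
\[
\ip S{2\Xs+D}=\ip{S_{22}B}{BD_{11}}-2\ip{S_{22}B}{D_{21}-B\Lambda}=O(\eta_t^2).
\]

For the other inner product, note that the fixed matrix $Q\succeq0$ satisfies $Q\preceq\beta Q^2$ for some $\beta$. Also, $S_{22}E^{1/2}=0$. Therefore
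\[
0\le\ip{Z_\infty}X=\ip Q{BX_{11}B^\top+E}\le\beta\nm{QBX_{11}^{1/2}}^2+\beta\nm{(Q-S_{22})E^{1/2}}^2 .
\]
The right side is $O(\eta_t^2+a_t^2e_t)=O(\eta_t^2)$. Substituting both estimates into \eqref{eq:H} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $\omega_t=\sum_{s>t}(R_s^2+\theta_s^2)$. By Lemma \ref{lem:mono}, $\omega_t\to0$ and
\[
\sum_{s>t}(R_s^4+\theta_s^2R_s^2)\le4\omega_tR_t^2 .
\]
Summing Lemma \ref{lem:fast} over $s>t$ gives $\sum_{s>t}\varepsilon_s^2\le4\varphi_t^2+O(\omega_tR_t^2)$. Since $H_s\to0$, summing Lemma \ref{lem:energy} gives
\[
\tfrac12R_t^2\le H_t\le\sum_{s>t}|H_{s-1}-H_s|=O(\varphi_t^2+\omega_tR_t^2).
\]
Hence $R_t=O(\varphi_t)$. By Lemma \ref{lem:eb}, $R_t=O(\varepsilon_t+R_t^2)$. So there is a constant $K_0$ with
\[
R_t\le K_0\,\varepsilon_t\qquad\text{for all large }t .
\]
Inserting this into \eqref{eq:local} yields
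\[
\Big(1-\gamma_t+\frac1{4K_0^2}\Big)R_t^2\le R_{t-1}^2 .
\]
As $\gamma_t\to0$, the sequence $R_t$ decreases geometrically. So does $\varepsilon_t\le R_t+R_{t-1}$, and \eqref{eq:norm} gives the stated bound.
\end{proof}

If the multiplier is also unique, a simpler argument gives more: rank $\rs$ suffices, and the rate is uniform.

\begin{prop}\label{prop:unique}
Suppose that \eqref{eq:P} is primal simple and $\mathcal Y=\{\ys\}$. Let $\Xi_t=0$, $\rs\le r<n$ and $\tau\lambda r>\rs\nop\Xs$, and write $z_\star=(\Xs,\ys)$. For every $\beta>0$ there is $c\in(0,1)$ such that $\nM{z_0-z_\star}\le\beta$ implies $\nM{z_t-z_\star}\le c^t\nM{z_0-z_\star}$ for all $t$.
\end{prop}
\begin{proof}
By \eqref{eq:sum}, \eqref{eq:norm} and \eqref{eq:res}, the sequences $X_t$ and $S_t$, $t\ge1$, are bounded in terms of $\beta$. The map $w\mapsto(\A^*w)\Xs$ is injective, since otherwise $\ys$ could be moved within $\mathcal Y$. Moreover,
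\[
\A^*(y_t-\ys)\Xs=-Z(y_t)\Xs=S_t(X_t-\Xs)+O(\varepsilon_t).
\]
With Lemma \ref{lem:qg}, this gives $\nM{z_t-z_\star}^2=O(\varepsilon_t^2+\ip{Z(\ys)}{X_t})$. Now apply \eqref{eq:one} with $\theta_t=0$.
\end{proof}

\subsection{Sensitivity of the assumptions in Theorem \ref{thm:linear}}
The half weight in $H_t$ works because the degenerate directions are primal, while the solution set extends only in dual directions. The two are therefore orthogonal. The following example destroys this orthogonality.

\begin{prop}[Necessity of a uniqueness assumption]\label{prop:slow}
There is an SDP with $n=4$ that has a strictly complementary optimal pair, and a starting point for ADMM with $\tau=1$, such that the distance from $X_t$ to the primal optimal set is $\Theta(1/t)$.
\end{prop}
\begin{proof}
\underline{The problem.} In this proof, subscripts denote matrix entries. For a symmetric $Y$ that is block diagonal with two $2\times2$ blocks, use the orthonormal coordinates
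\[
\alpha(Y)=(Y_{11},\sqrt2\,Y_{12},Y_{33}),\qquad \beta(Y)=(Y_{44},\sqrt2\,Y_{34},Y_{22}).
\]
Let $g=(1,-7,7)$. Let $L$ consist of the block diagonal $Y$ with $\alpha(Y)\perp g$ and $\beta(Y)\in\R g$. Take $X^\circ=\diag(1,0,0,0)$, $C=\diag(0,0,0,1)$, and the constraint $X\in X^\circ+L$. The dual slacks form the set $C+L^\perp$. For $0<s<1/7$, the matrices
\[
X=\diag(1-7s,0,s,0),\qquad Z=\diag(0,s,0,1-7s)
\]
form a strictly complementary optimal pair. In particular, $X^\circ$ is optimal, and every primal solution has $X_{12}=0$.

\underline{Reduction to three variables.} Let $J$ reverse the order of rows and columns. On block diagonal matrices it exchanges $\alpha$ with $\beta$, $L$ with $L^\perp$, and $X^\circ$ with $C$. If $JW=-W$, then the positive and negative parts $X$ and $S$ of $W$ satisfy $S=JX$. It follows that \eqref{eq:DR} preserves the block diagonal matrices with $JW=-W$.

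For such a matrix, write $\alpha(W)=(1,0,0)+w$ with $w=(p,u,v)$, and let $\sigma=\alpha(S)$. Let $P$ be the orthogonal projector onto $g^\perp$. Since $X=W+S$, the iteration \eqref{eq:DR} becomes
\[
w^+=P(w+\sigma)-(I-P)\sigma .
\]
The first block of $W$ is
\[
\begin{bmatrix}1+p&u/\sqrt2\\u/\sqrt2&-v\end{bmatrix}.
\]
For small $w$ with $v>0$, it has a positive eigenvalue $1+O(\nm w)$ and a negative eigenvalue $-v+O(\nm w^2)$. The corresponding unit eigenvectors are $(1,u/\sqrt2)$ and $(-u/\sqrt2,1)$, up to $O(\nm w^2)$. Using $S_{33}=X_{22}$, we find
\[
\sigma=(0,\,-uv,\,u^2/2)+O(\nm w^3).
\]

\underline{An invariant region.} Let $\hat u$ and $\hat v$ be the last two coordinates of $Pw$, and put $h=\hat v/\hat u$. For small $u_0>0$, consider
\[
\Omega=\{w:\ 0<\hat u\le u_0,\ \ \tfrac12\le h\le\tfrac23,\ \ \nm{(I-P)w}\le\hat u^2\}.
\]
On $\Omega$ we have $v>0$ and $\sigma=\hat u^2(0,-h,\frac12)+O(\hat u^3)$. Since $Pw^+=Pw+P\sigma$ and $\nm g^2=99$,
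\[
\hat u^+=\hat u-\frac{100h-49}{198}\,\hat u^2+O(\hat u^3),\qquad
\hat v^+=\hat v+\frac{50-98h}{198}\,\hat u^2+O(\hat u^3).
\]
Therefore
\[
h^+=h+\frac{100h^2-147h+50}{198}\,\hat u+O(\hat u^2).
\]
The quadratic in the numerator equals $3/2$ at $h=1/2$ and $-32/9$ at $h=2/3$. So $h^+\in[\frac12,\frac23]$ when $u_0$ is small. In addition,
\[
\nm{(I-P)w^+}\le\nm\sigma\le\tfrac56\hat u^2+O(\hat u^3)\le(\hat u^+)^2 .
\]
Finally, $100h-49\ge1$, so $\hat u-\hat u^+$ lies between two positive multiples of $\hat u^2$. Thus $\Omega$ is invariant, and $\hat u_t=\Theta(1/t)$ on every orbit in $\Omega$. The claim follows from $\sqrt2(X_t)_{12}=\hat u_t+O(\hat u_t^2)$ and $\nm{X_t-X^\circ}=O(\hat u_t)$.
\end{proof}

\section{A rank-adaptive variant}\label{sec:adaptive}
The conditions on $r$ and $\tau$ involve the unknown solution. The third case of Theorem \ref{thm:linear} lets us replace them by an observable test.

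For $j=1,2,\dots$, run \eqref{eq:alg} from $(X_0,y_0)=(0,0)$ with
\[
r=\min\{j,n\},\qquad \tau=2^j,\qquad \rho=(\tau\nop\A^2)^{-1},
\]
using the same tolerances $(\theta_t)$ in each run. If $r<n$, abandon run $j$ as soon as $\sum_{s=1}^t\lambda_r(X_s)>4^j$.

\begin{thm}\label{thm:adaptive}
Suppose that \eqref{eq:P} is primal simple with $\rs<n$. Let $\lambda$ be as in Theorem \ref{thm:linear}, and put
\[
\kappa=\frac{2\nop\Xs+\Theta\big(\nm\Xs^2+\nop\A^2\nm\ys^2\big)}\lambda .
\]
Then some run $j\le\max\{\rs+1,\lceil\log_2\kappa\rceil\}$ is never abandoned, and it converges linearly to an optimal pair. In particular, every iterate has rank at most this maximum.
\end{thm}
\begin{proof}
Consider a run with $\rs<j<n$ and $\tau=2^j\ge\kappa$. In Theorem \ref{thm:global} with $\bar y=\ys$, we have $q\le1/2$. By \eqref{eq:sum} and \eqref{eq:CF},
\[
\sum_t\lambda_r(X_t)\le\frac\Theta\lambda\Big(\frac{\nm\Xs^2}\tau+\tau\nop\A^2\nm\ys^2\Big)\le\tau\kappa\le4^j .
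\]
So this run is not abandoned. Neither is a run with $r=n$. This proves the bound on $j$.

Now consider the run that is never abandoned. If $r=n$, Theorem \ref{thm:linear} applies. Otherwise $\sum_t\lambda_r(X_t)<\infty$, so $\sum_td_t<\infty$ by \eqref{eq:comp}. Lemma \ref{lem:summable} gives $X_t\to\Xs$, and hence $\lambda_r(\Xs)=0$. Thus $r>\rs$, and the third case of Theorem \ref{thm:linear} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
For primal simple SDPs, one rank-truncated gradient step per multiplier update gives linear convergence from every starting point, provided that the rank is at least $\rs+1$ and the step sizes satisfy the stated conditions. A strictly complementary multiplier must exist, but the method does not have to find it. Without any uniqueness assumption, linear convergence can fail even for ADMM.

We leave three questions open. The first is an explicit bound on the rate when the multiplier is not unique. The second is whether the rate is linear at $r=\rs$ in that case. The third is the total number of matrix--vector products needed by the eigensolver.

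\end{document}
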